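\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\cc}{\mathbb C}
\newcommand{\call}{\mathcal L}
\newcommand{\veps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Closed Formulas and Differential Transcendence\\ for Lyapunov Exponents of Sparse Cocycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which finite families of $d\times d$ zero patterns admit a closed formula for the top Lyapunov exponent of i.i.d.\ products, valid for every finitely supported law on nonnegative matrices with these patterns. The answer depends on the diamonds of the labelled graph of the patterns, in those strongly connected components that can read every word. If there are finitely many, the exponent is a maximum of finite sums of expected logarithms of entries of products of at most $d^2$ matrices, with explicit coefficients. If such a component has infinitely many, its exponent satisfies no algebraic differential equation in a suitable entry. This holds for laws with at least $d^2$ atoms of each pattern, and for almost every choice of the probabilities and the other entries. Among patterns of invertible matrices, only the block-triangular ones with monomial diagonal blocks have a formula. We also prove a dichotomy for rational one-parameter families of finitely many positive invertible $2\times2$ matrices. It shows that the exponents of the Anderson--Bernoulli model at large energy and of the two-valued random field Ising chain are differentially transcendental, for all but countably many values of the Bernoulli parameter.
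\end{abstract}

\section{Introduction}

Let $(A_n)$ be i.i.d.\ real $d\times d$ matrices with $\E\log^+\|A_1\|<\infty$. By the theorem of Furstenberg and Kesten \cite{fk}, the top Lyapunov exponent
\[
\gamma_1=\lim_{n\to\infty}\frac1n\log\|X_n\|=\inf_n\frac1n\E\log\|X_n\|,\qquad X_n:=A_1\cdots A_n,
\]
exists almost surely. The order of multiplication does not affect its value. Kingman \cite{kingman} singled out the calculation of such constants as the leading open problem of subadditive ergodic theory. Formulas are known for special continuous laws \cite{cohen,comtet} and for structured matrices \cite{rankone,key,pincus}. The model result of the second kind holds for arbitrary laws, and uses only the position of the zeros.

\begin{proposition}[\cite{pincus}]\label{pincus}
If $A_1$ is almost surely upper triangular, then $\gamma_1=\max_i\E\log|A_1(i,i)|$.
\end{proposition}

Rastegar \cite{rastegar} proposed to exploit zero patterns systematically. He encodes their products in a shape graph, bounds $\gamma_1$ when that graph has no cycles other than loops, and asks what can be said in the presence of feedback. This paper answers the underlying question: \emph{which zero patterns yield a formula for $\gamma_1$?}

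A negative answer requires a definition of ``formula'', and we use a generous one. A smooth function $f$ on an interval is \emph{differentially algebraic} if $Q(y,f,f',\dots,f^{(m)})=0$ for some nonzero polynomial $Q$. Algebraic, elementary, hypergeometric, elliptic and modular functions are of this kind, and so are the Painlev\'e transcendents. Among analytic functions the class is closed under arithmetic operations, composition, inversion and integration \cite{rubel}. We call $f$ \emph{differentially transcendental} if it is differentially algebraic on no subinterval. This also rules out formulas with several cases, such as the maximum in Proposition~\ref{pincus}.

Earlier work does not decide the question. For positive matrices, $\gamma_1$ is analytic in the entries \cite{ruelle} and in the probabilities \cite{peres}, and it has rapidly convergent expansions \cite{pollicott}. Infinite series also arise when one of the matrices has rank one \cite{lima}. The undecidability theorem of Tsitsiklis and Blondel \cite{tb} rests on products that vanish, and says nothing about the nature of these analytic functions. We know of no earlier proof of differential transcendence for the exponent of finitely supported laws.

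The paper is organized as follows. Section~\ref{sec:blocks} describes the block structure of long products with prescribed zero patterns. Section~\ref{sec:diamonds} contains the classification, Theorem~\ref{main}. A combinatorial condition, the finiteness of the set of diamonds, gives an explicit formula under an integrability assumption. When it fails, we obtain differential transcendence for almost every nonnegative law with enough atoms. Section~\ref{sec:families} treats rational one-parameter families of positive invertible $2\times2$ matrices. Apart from two trivial cases, their exponent is differentially transcendental for almost every probability vector, even with two atoms.

Three ingredients have close precedents. The block structure is a version of the partition of Protasov and Voynov \cite{pv} and of the transition classes of symbolic dynamics \cite{ahj,aq}. The test for transcendence adapts the idea of Guttmann and Enting \cite{ge}, that the coefficients of a solvable model cannot keep acquiring new singularities. Rechnitzer \cite{rech} used it to exclude linear differential equations, and we combine it with Hurwitz's recursion for nonlinear ones (see \cite{dl}). Finally, the singularities that we exhibit come from rare long stretches of the disorder, as in the work of Griffiths \cite{griffiths}.

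\section{Block structure of sparse products}\label{sec:blocks}

The \emph{shape} of a matrix is the zero--one matrix that marks its nonzero entries. Fix a family $\call=(L_1,\dots,L_k)$ of shapes. Unlike in \cite{rastegar}, their supports may overlap, and each describes a whole matrix. An \emph{$\call$-cocycle} is an i.i.d.\ sequence $(\sigma_n,A_n)_{n\in\mathbb Z}$ such that $A_n$ has shape $L_{\sigma_n}$, every label $a\in[k]:=\{1,\dots,k\}$ has probability $\pi_a>0$, and $\E\log^+\|A_1\|<\infty$. We write $X_{t,t'}=A_{t+1}\cdots A_{t'}$ and $\sigma_{t,t'}=\sigma_{t+1}\cdots\sigma_{t'}$.

Let $G$ be the directed graph on $[d]$ with an edge $i\to j$ labelled $a$ whenever $L_a(i,j)=1$. For a word $w$, a \emph{$w$-path} is a path with label $w$, and $L_w$ is the Boolean product of the shapes along $w$. A \emph{component} is a strongly connected component of $G$. It is \emph{live} if every word labels a path inside it. We write $\gamma_C$ for the exponent of the diagonal blocks indexed by a component $C$.

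The first lemma is the reduction of Furstenberg and Kifer \cite{fifa}. We include a proof because our matrices may be singular.

\begin{lemma}\label{reduce}
We have $\gamma_1=\max_C\gamma_C$ over the live components, with $\max\emptyset=-\infty$.
\end{lemma}

\begin{proof}
The matrices are block triangular, so $\gamma_1\ge\gamma_C$ for each component. A diagonal conjugation multiplies every off-diagonal block by a positive power of $\delta$ and preserves $\gamma_1$. Apply $\gamma_1\le\frac1n\E\log\|X_n\|$ to the conjugated cocycle, with the entrywise $\ell^1$ norm. Let $\delta\downarrow0$ by monotone convergence, and then $n\to\infty$. This bounds $\gamma_1$ by the exponent of the block-diagonal part. If $C$ is not live, a word that it cannot read occurs almost surely, and $\gamma_C=-\infty$.
\end{proof}

For the rest of this section, $G$ consists of one live component.

\begin{lemma}\label{tracks}
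There are a nonempty word $z$, pairwise disjoint sets $I_1,\dots,I_r$, pairwise disjoint sets $J_1,\dots,J_r$, and vertices $c_s\in I_s\cap J_s$ with the following properties.
\begin{itemize}
\item[(i)] The shape $Z:=L_z$ is idempotent, and its support is $\bigcup_s I_s\times J_s$.
\item[(ii)] For every word $w$, possibly empty, there is a permutation $\tau_w$ of $[r]$ such that a $w$-path from $J_s$ to $I_{s'}$ exists if and only if $s'=\tau_w(s)$.
\item[(iii)] For all $s,s'$ there is a word $w$ with $\tau_w(s)=s'$.
\end{itemize}
\end{lemma}

\begin{proof}
The shapes of nonempty words form a finite semigroup $\mathcal V$ that does not contain the zero matrix. Take an idempotent $Z=L_z$ in its minimal ideal. Then $Z\mathcal VZ$ is a group with identity $Z$.

As a relation, $Z$ is transitive. Among the vertices $c$ with $Z(c,c)=1$, choose representatives $c_1,\dots,c_r$ of the classes of mutually related vertices. Put $I_s=\{i:Z(i,c_s)=1\}$ and $J_s=\{j:Z(c_s,j)=1\}$. Since $Z=Z^{d+1}$ and a chain of $d+1$ steps repeats a vertex, (i) holds. It follows from (i) that restriction $V\mapsto\bar V=(V(c_s,c_{s'}))$ is multiplicative on $Z\mathcal VZ$. Also, $\bar Z$ is a partial order on $[r]$.

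The group acts on the upward closed subsets of $[r]$ by the inclusion-preserving bijections $U\mapsto U\bar V$. Hence it permutes the minimal nonempty ones, which are the singletons of maximal elements. Let $s$ be maximal and $s'$ arbitrary. Some word $w$ leads from $c_s$ to $c_{s'}$, so $s'\in\{s\}\overline{ZL_wZ}$, and $s'$ is maximal too. Thus $\bar Z$ is the identity, and each $\overline{ZL_wZ}$ is a permutation matrix. This gives (ii) and (iii).

If $i\in I_s\cap I_{s'}$, a word leading from $c_1$ to $i$ shows by (ii) that $s=s'$. The argument for the $J_s$ is symmetric.
\end{proof}

Put $I=\bigcup I_s$ and $J=\bigcup J_s$. A product with label $zwz$ is supported on the $r$ blocks $I_s\times J_{\tau_w(s)}$. We show that these blocks grow at the same rate. Mark the integers by independent fair coins. Let $t_0\ge0$ be the first marked time $t$ with $\sigma_{t,t+|z|}=z$, and let $t_n$ be the first such time with $t_n\ge t_{n-1}+|z|$.

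\begin{lemma}\label{equal}
Almost surely, $t_n^{-1}\log\|H\|\to\gamma_1$ for each of the $r$ blocks $H$ of $X_{t_0,t_n+|z|}$.
\end{lemma}

\begin{proof}
The matrices $Y_n=X_{t_{n-1},t_n}$ are i.i.d., with labels $zw_n$ of finite mean length. Thanks to the marks, $w_1$ takes every value with positive probability. So the Markov chain $s_n=\tau_{w_n}(s_{n-1})$ is irreducible, with uniform stationary law, and the associated skew product over the shift is ergodic.

The rows of $Y_n$ outside $I$ vanish, and its restriction to $I\times I$ is supported on the blocks $I_s\times I_{\tau_{w_n}(s)}$. These blocks therefore form a matrix cocycle over the skew product. By Kingman's theorem \cite{kingman}, its growth rate is almost surely the same for all $s_0$.

The sum of $\log^+\|A_t\|$ over $t_n<t\le t_{n+1}$ is $o(n)$ almost surely. The full product $Y_1\cdots Y_{n+1}$ is the restriction of $Y_1\cdots Y_n$ multiplied by $Y_{n+1}$, so the common rate per unit of time is $\gamma_1$. Finally, the norm of a block of $X_{t_0,t_n+|z|}$ lies, up to factors $e^{o(n)}$, between the norms of the corresponding blocks of $Y_1\cdots Y_{n+1}$ and $Y_1\cdots Y_n$.
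\end{proof}

\section{Diamonds and closed formulas}\label{sec:diamonds}

Let $C$ be a live component. All paths below lie in $C$. A \emph{diamond} is a pair of paths of length at least two with the same label, the same start and the same end, which are at different vertices at every intermediate time (compare \cite[Chapter~8]{lm}). A triple $(i,w,j)$ is \emph{prime} if it is a labelled edge, or if there is a diamond from $i$ to $j$ with label $w$. Let $\Pi_C$ be the set of prime triples.

A diamond longer than $d(d-1)+1$ repeats an ordered pair of distinct vertices, and the part between the repetitions can be iterated. So either all diamonds have length at most $d(d-1)+1$, or there are infinitely many.

For $U\subset C$, let $Uw$ be the set of ends of $w$-paths that start in $U$, and let $wU$ be the set of starts of $w$-paths that end in $U$. Apply Lemma~\ref{tracks} to $C$, and write $r_C$ for $r$. It gives $Cwz=J$ and $zwC=I$ for every $w$. Hence each of the Markov chains $U\mapsto U\sigma$ and $U\mapsto\sigma U$, started at $C$ and driven by random labels, reaches exactly one closed class. Let $F$ and $B$ be independent random sets with the two corresponding stationary laws.

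Two vertices are \emph{siblings} if they can be reached from a common vertex by paths with the same label. A vertex is \emph{isolated} in $U$ if it belongs to $U$ and has no other sibling there. Define
\[
\kappa(i,w,j):=\frac1{r_C}\,\pp\big(i\text{ is isolated in }F\cap wB,\ \ j\text{ is isolated in }Fw\cap B\big).
\]
This is a rational function of $\pi_1,\dots,\pi_k$.

\begin{theorem}\label{main}
Let $C$ be a live component of the graph of $\call$.
\begin{itemize}
\item[(a)] Suppose that $C$ has finitely many diamonds. Then
\begin{equation}\label{formula}
\gamma_C=\sum_{(i,w,j)\in\Pi_C}\kappa(i,w,j)\,\E\big(\log|X_{|w|}(i,j)|\,;\ \sigma_{0,|w|}=w\big)
\end{equation}
for every $\call$-cocycle for which these finitely many expectations converge absolutely.
\item[(b)] Suppose that $C$ has infinitely many diamonds. Let $A_1$ take the values $M_1,\dots,M_N$ with probabilities $p=(p_1,\dots,p_N)$. Here the $M_b$ are nonnegative matrices with prescribed labels, and each label is used at least $d^2$ times. Then there is an entry $y$ of one of the $M_b$ with the following property. For Lebesgue almost every choice of $p$ and of the other nonzero entries, $y\mapsto\gamma_C$ is smooth and differentially transcendental on $(0,\infty)$.
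\end{itemize}
\end{theorem}

Part (a) allows entries of both signs. For nonnegative matrices its hypothesis holds whenever the logarithms of the nonzero entries are integrable, and in particular for all finitely supported laws.

The theorem classifies the families $\call$. If all live components satisfy (a), Lemma~\ref{reduce} gives a formula for $\gamma_1$. If some $C$ satisfies (b), there is none. Indeed, $\gamma_1=\gamma_C$ on the open set where every nonzero entry of the $C$-blocks exceeds $d$ times every other entry.

\subsection{Theorem~\ref{main} in practice}

Once the live components are known, the criterion can be tested in time polynomial in $d$ and $k$.
\begin{enumerate}
\item Form the graph on $C\times C$ whose edges are the pairs of edges with equal labels.
\item Keep the off-diagonal pairs that lie on a path from the diagonal to the diagonal.
\item Case (a) holds exactly when the remaining graph has no directed cycle or loop.
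\end{enumerate}
Cycles in $G$ itself are therefore no obstacle to a formula.

\begin{example}
Consider the shapes
\[
L_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
L_2=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad
L_3=\begin{bmatrix}1&1\\0&0\end{bmatrix}.
\]
The pair $(L_1,L_2)$ has no diamond. Here $B=\{1,2\}$, and $F$ equals $\{1\}$ or $\{2\}$ with odds $1:\pi_1$. If $a_i$ is the nonzero entry in row $i$ of $A_1$, then
\[
\gamma_1=\frac{\E\log|a_1|+\pi_1\E\log|a_2|}{1+\pi_1}.
\]
The pair $(L_1,L_3)$ is its transpose. The pair $(L_2,L_3)$ has one diamond, with label $32$, and \eqref{formula} reduces to $\gamma_1=\E\log|X_2(1,1)|-\E\log|A_1(1,1)|$. The three shapes together have a diamond with label $31^n2$ for every $n$. So any two of them admit a formula, and the three do not.
\end{example}

For invertible matrices, Proposition~\ref{pincus} turns out to be almost the only formula.

\begin{corollary}\label{invertible}
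Suppose that each $L_a$ is the shape of an invertible matrix. Then every component $C$ is live. It has finitely many diamonds if and only if every $L_a$ restricts to a permutation matrix on $C$. In that case \eqref{formula} reads $\gamma_C=|C|^{-1}\E\log|\det(A_1|_{C\times C})|$.
\end{corollary}

\begin{proof}
Each $L_a$ dominates a permutation matrix $R_a$. The cycles of $R_a$ lie inside components, so all components are live. If $L_a=R_a$ on $C$ for every $a$, then there are no diamonds, $F=B=C$, and $r_C=|C|$.

Otherwise, on $C$, the irreducible matrix $\sum L_a$ dominates $\sum R_a$ and differs from it, so its spectral radius exceeds $k$. Without diamonds there would be at most $d^2k^n$ paths of length $n$ in $C$. Hence a diamond exists. At an intermediate time, insert the word $1^n$, where $R_1^n$ is the identity, and let both paths follow $R_1$. This gives infinitely many diamonds.
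\end{proof}

\subsection{Proof of Theorem~\ref{main}(a)}

We may assume that $G=C$. Suppose that there is a $w$-path from $i$ to $j$. Call a time a \emph{cut} if all these paths occupy the same vertex at that time. By Menger's theorem, applied to the layered graph formed by the paths, $(i,w,j)$ is prime exactly when there is no intermediate cut. An entry of a matrix product is a sum over paths, and it factors at each cut. It is therefore the product of the entries attached to the prime triples between consecutive cuts. We must find the frequency of each factor.

Put $F_t=\bigcap_{t'<t}C\sigma_{t',t}$ and $B_t=\bigcap_{t'>t}\sigma_{t,t'}C$. These are stationary versions of the two chains of sets. Fix $n$, and write $e=t_0+|z|$ and $\tau=\tau_{\sigma_{e,t_n}}$. In the $s$th block of $X_{t_0,t_n+|z|}$ choose an entry $(i_s,j_s)$ of largest modulus. For $e\le t\le t_n$, the paths from $i_s$ to $j_s$ occupy at time $t$ the set
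\[
S_t^s=J_s\sigma_{e,t}\cap\sigma_{t,t_n}I_{\tau(s)}.
\]
Since $F_t=J\sigma_{e,t}$ and $B_t=\sigma_{t,t_n}I$, Lemma~\ref{tracks}(ii) shows that these $r$ sets partition $F_t\cap B_t$.

Vertices in the same $S_t^s$ are siblings. Vertices in different ones are not: otherwise, going from $c_1$ to their common ancestor and then onwards, we would find one word leading from $J_1$ to two different sets $I_{s'}$. Thus the vertices occupied at cuts are exactly the isolated vertices of $F_t\cap B_t$.

Let $\Phi_t$ be the sum of $\log|X_{t,t+|w|}(i,j)|$ over the prime triples such that $\sigma_{t,t+|w|}=w$, the vertex $i$ is isolated in $F_t\cap B_t$, and $j$ is isolated in $F_{t+|w|}\cap B_{t+|w|}$. This sequence is stationary, ergodic and integrable. We have shown that
\[
\sum_{s=1}^r\log|X_{t_0,t_n+|z|}(i_s,j_s)|=\sum_{t=e}^{t_n}\Phi_t+o(t_n)\qquad\text{a.s.}
\]
Indeed, the error consists of boundedly many logarithms of prime factors located within a bounded distance of $t_0$ or $t_n$, and a stationary integrable sequence is $o(t)$ almost surely. Lemma~\ref{equal} and the ergodic theorem give $r\gamma_1=\E\Phi_0$. Since $F_0$, $B_{|w|}$ and $(\sigma_t,A_t)_{1\le t\le|w|}$ are independent, this is \eqref{formula}.\qed

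\subsection{Proof of Theorem~\ref{main}(b)}

We give one matrix a small probability $\veps$ and expand in $\veps$. A differential equation would force all the coefficients to be holomorphic on a common disc. On the other hand, a diamond that uses this matrix $n$ times produces a singularity of the $n$th coefficient at distance $O(1/n)$ from $y=1$.

Let $W_m[f]$ be the Wronskian of all monomials of total degree at most $m$ in $y,f,\dots,f^{(m)}$. If $f$ is differentially algebraic on an interval, then $W_m[f]$ vanishes there for some $m$. Adding a constant to $f$ changes the monomials by a unipotent linear map. So $W_m[f]$ is a polynomial in $y,f',f'',\dots$ alone.

\begin{lemma}\label{hurwitz}
Let $f=\sum_{n\ge0}f_n\veps^n$ be a formal series whose coefficients are holomorphic germs at $y_0$. Suppose that $W_m[f]=0$, and put $g_n=f_n'$.
\begin{itemize}
\item[(i)] Each $g_n$ is differentially algebraic.
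\item[(ii)] There are an integer $\nu$ and a nonzero linear differential operator $\mathcal D$ such that, for every $n>\nu$, the function $\mathcal Dg_n$ is a polynomial in $y,g_0,\dots,g_{n-1}$ and their derivatives. The coefficients of $\mathcal D$ are polynomials in $y,g_0,\dots,g_\nu$ and their derivatives.
\item[(iii)] All the $g_n$ extend holomorphically to a common disc about $y_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Work in the field of formal Laurent series in $\veps$ over the meromorphic germs, with derivation $\partial_y$. Its field of constants is $\cc((\veps))$. A vanishing Wronskian means linear dependence over the constants. So $f$ is differentially algebraic over $\cc((\veps))(y)$. Equivalently, its derivatives generate a field of finite transcendence degree. The same then holds for $g=f'$.

For (i), suppose that $g_0,\dots,g_{n-1}$ are differentially algebraic, and put $g_{<n}=\sum_{j<n}g_j\veps^j$. Then $(g-g_{<n})/\veps^n$ satisfies a polynomial differential equation. Scale it so that its coefficients lie in $\cc[[\veps]]$ and are not all divisible by $\veps$. Setting $\veps=0$ gives an equation for $g_n$.

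For (ii), choose a nonzero $Q\in\cc[[\veps]][y,Y_0,Y_1,\dots]$ of least total degree in the $Y_j$ such that $Q[g]:=Q(y,g,g',\dots)=0$. Put $Q_j=\partial Q/\partial Y_j$. By minimality, some $Q_j[g]$ is nonzero. Let $\nu$ be the least order in $\veps$ of the $Q_j[g]$, and set $\mathcal D=\sum_j([\veps^\nu]Q_j[g])\,\partial_y^j$. For $n>\nu$, Taylor's formula gives
\[
0=Q[g]\equiv Q[g_{<n}]+\veps^{n+\nu}\mathcal Dg_n\pmod{\veps^{n+\nu+1}}.
\]
This proves (ii).

For (iii), take a disc on which $g_0,\dots,g_\nu$ are holomorphic and on which the leading coefficient of $\mathcal D$ vanishes at most at $y_0$. By induction, $g_n$ solves a linear equation that is regular on the punctured disc. It continues along every path there, and its monodromy is trivial because it is holomorphic near $y_0$.
\end{proof}

From now on $G=C$. Let $x\in(0,\infty)^D$ list the nonzero entries of $M_1,\dots,M_N$. Let $\Sigma$ be the open simplex of probability vectors, and let $\Sigma'\supset\Sigma$ consist of the probability vectors that give each \emph{label} positive mass. For $p^0\in\Sigma'$ with $p^0_b=0$, write
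\begin{equation}\label{peps}
p^\veps=(1-\veps)p^0+\veps\,\mathbf e_b .
\end{equation}

\begin{lemma}\label{series}
The function $\gamma_1(x,p)$ is smooth in $x$. Each of its $x$-derivatives is jointly continuous, and is real-analytic in $p$ at every point of $\Sigma'$. Along \eqref{peps}, the Taylor coefficients of these derivatives at $\veps=0$ are real-analytic in the nonzero entries of $M_b$.
\end{lemma}

\begin{proof}
For a word $u$ in the alphabet $[N]$, let $M_u$ and $p_u$ be the corresponding products, and let $\tau_u$ be the permutation attached to its label. Put
\[
T_s(u)=\sum_{i\in J_s,\ j\in I_{\tau_u(s)}}M_u(i,j)>0,\qquad \Psi(u)=\frac1r\sum_{s=1}^r\log T_s(u).
\]
For a product with label $zwz$, the entries within each block are comparable up to a constant independent of $w$. So Lemma~\ref{equal} gives $\Psi(u)/|u|\to\gamma_1$ along the prefixes of almost every random word. The convergence also holds in mean, since the ratio is bounded.

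For letters $a,a'$, define $\Delta(a)=\Psi(a)-\Psi(\emptyset)$ and
\[
\Delta(ava')=\Psi(ava')-\Psi(av)-\Psi(va')+\Psi(v).
\]
Whenever $\sum p_a=1$, we have the telescoping identity
\begin{equation}\label{telescope}
\sum_{1\le|u|\le\ell}p_u\Delta(u)=\sum_{|u|=\ell}p_u\Psi(u)-\sum_{|u|=\ell-1}p_u\Psi(u).
\end{equation}
Consequently $\gamma_1=\sum_up_u\Delta(u)$, once this series is shown to converge.

Fix $p^0\in\Sigma'$ and a word $\hat z$ such that $M_{\hat z}$ has shape $Z$ and $p^0_{\hat z}>0$. Let $\chi(u)$ be the largest number of disjoint copies of $\hat z$ in $u$ that avoid its first and last letters. For a positive matrix $H$, put
\[
\phi(H)=\max\log\frac{H(i,j)H(i',j')}{H(i,j')H(i',j)}.
\]
Birkhoff's theorem \cite{birkhoff} says that $H$ contracts Hilbert's projective metric by the factor $\tanh(\phi(H)/4)$. Hence, for positive $H_i$ and nonzero nonnegative $R_i$,
\[
\phi(H_1R_1H_2\cdots R_{n-1}H_n)\le\phi(H_n)\prod_{i<n}\tanh(\phi(H_i)/4).
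\]
(Delete the zero rows and columns of the $R_i$ first.)

If $\chi(u)\ge1$, the product from the first copy of $\hat z$ through the last consists of $r$ positive blocks $H$. Then $\Delta(u)$ is the average over these blocks of quantities
\[
\log\frac{(v_1^THv_2)(v_3^THv_4)}{(v_1^THv_4)(v_3^THv_2)},
\]
with nonzero nonnegative vectors $v_i$. Each has modulus at most $\phi(H)$. Thus $|\Delta(u)|\le K\theta_0^{\chi(u)}$ for some $\theta_0<1$. If $\chi(u)=0$, then $\Delta(u)=O(|u|)$.

We extend this bound to complex entries. Fix $x^0$, and let $n_e$ count the occurrences in $u$ of the matrix containing the entry $x_e$. Consider the polydisc
\begin{equation}\label{polydisc}
|\log x_e-\log x_e^0|<\frac1{D(1+n_e)},\qquad e\in[D].
\end{equation}
On it, every monomial of $T_s(u)$ changes by a factor $e^\zeta$ with $|\zeta|<1$. These factors lie in a compact convex subset of the right half-plane. So $\Delta(u)-\Delta(u)|_{x^0}$ is holomorphic on \eqref{polydisc} and is bounded by an absolute constant. At real points it is $O(\theta_0^{\chi(u)})$. The two-constants theorem, applied in one variable at a time, gives
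\begin{equation}\label{complexbound}
\big|\Delta(u)-\Delta(u)|_{x^0}\big|\le K\theta^{\chi(u)}
\end{equation}
on the polydisc with half the radii. Here $K$ and $\theta\in[\theta_0,1)$ depend only on $D$ and on an upper bound for $\phi$ on the blocks of $M_{\hat z}$ at $x^0$.

Cut a word into consecutive pieces of length $|\hat z|$. For small $h>0$ we have $(1+Nh)^{|\hat z|}-(1-\theta)p^0_{\hat z}<1$, and therefore
\begin{equation}\label{summable}
\sum_u|u|^j\,\theta^{\chi(u)}\prod_i(p^0_{u_i}+h)<\infty\qquad\text{for every }j.
\end{equation}
By Cauchy's estimates, each $x$-derivative costs a factor $O(|u|)$ in \eqref{complexbound}. So the series for $\gamma_1$ and all its $x$-derivatives converge uniformly for complex $p$ near $p^0$, and locally uniformly in $x$. This proves the first two assertions.

Only words with at most $n$ letters $b$ contribute to the coefficient of $\veps^n$. For these words, the radii in \eqref{polydisc} that belong to $M_b$ are bounded below. The series for that coefficient thus converges on a fixed complex neighbourhood in the entries of $M_b$.
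\end{proof}

The lemma does not assert that $\gamma_1$ is analytic in $x$. It nevertheless yields a unique continuation property.

\begin{lemma}\label{zeroone}
Suppose that each label is used at least twice. Let $W(x,p)$ be a polynomial in $x$ and in the $x$-derivatives of $\gamma_1$. Then either $W\ne0$ almost everywhere on $(0,\infty)^D\times\Sigma$, or $W=0$ on $(0,\infty)^D\times\Sigma'$.
\end{lemma}

\begin{proof}
Suppose that $W$ vanishes on a set of positive measure. By Fubini's theorem and analyticity in $p$, the set $\mathcal E=\{x:W(x,\cdot)\equiv0\}$ has positive measure.

Fix all matrices except $M_b$, and suppose that the resulting section of $\mathcal E$ has positive measure. The Taylor coefficients of $W(x,p^\veps)$ at $\veps=0$ vanish on this section. By Lemma~\ref{series} they vanish for all $M_b$, and so $W(x,p^\veps)=0$ for $0\le\veps<1$. Every $p\in\Sigma$ has the form \eqref{peps}, because another matrix carries the label of $M_b$. So the section is the whole orthant. Applying this for $b=1,\dots,N$ in turn shows that $\mathcal E=(0,\infty)^D$.
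\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
By Lemma~\ref{zeroone} and Fubini's theorem, it suffices to find an entry $y$ for which no Wronskian $W_m[\gamma_1]$ vanishes identically on $(0,\infty)^D\times\Sigma'$.

\emph{Step 1: a special family.} A long diamond and strong connectivity provide vertices $j\ne j'$ and words $\alpha,\beta,\omega$, with $1\le|\beta|\le d(d-1)$, such that:
\begin{itemize}
\item there are $\alpha$-paths from $c_1$ to $j$ and to $j'$, and $\omega$-paths from $j$ and from $j'$ to $c_1$;
\item there are closed $\beta$-paths at $j$ and at $j'$ that never occupy the same vertex at the same time.
\end{itemize}
For $0<\delta\le1$, we use the following matrices.
\begin{itemize}
\item The matrices $L_1,\dots,L_k$ themselves. The words $z,\alpha,\omega$ are spelled with these.
\item The matrix $L_aE_\delta$, where $a$ is the last letter of $z$, and $E_\delta$ is diagonal with entries $1$ at $c_1,\dots,c_r$ and $\delta$ elsewhere.
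\item One matrix for each position in $\beta$. It has the shape of that position, with entry $1$ on the two edges used there by the closed paths, and $\delta$ on all other edges. The word $\beta$ is spelled with these.
\end{itemize}
Let $M_b$ be the first matrix of $\beta$. In it, replace the entry $1$ on the chosen edge leaving $j$ by the variable $y$. We have used each label at most $d(d-1)+2\le d^2$ times. Let $p^0$ be uniform on the listed matrices other than $M_b$, and define $p^\veps$ by \eqref{peps}.

Let $\hat z$ be the word with product $M_zE_\delta M_z$. This product has shape $Z$, and as $\delta\to0$ each of its blocks tends to a positive matrix of rank one. In particular, \eqref{complexbound} holds uniformly in $\delta$.

\emph{Step 2: the limit $\delta\to0$.} Let $P_{u,s}(y)$ be the coefficient of the lowest power of $\delta$ in $T_s(u)$, and put $P_u=\prod_sP_{u,s}$. Then $\partial_y\Psi(u)\to P_u'/(rP_u)$ on a complex neighbourhood of $y=1$. So $\partial_y\Delta(u)$ tends to a rational function $R_u$. If $\chi(u)\ge1$, then $R_u=0$, because $\phi$ tends to zero on the blocks of $M_{\hat z}$.

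By \eqref{complexbound}, \eqref{summable} and dominated convergence, every Taylor coefficient of $\partial_y\gamma_1$ at $(y,\veps)=(1,0)$ converges to the corresponding coefficient of
\[
\sum_{n\ge0}g_n(y)\veps^n,\qquad g_n:=\sum_{u:\ \chi(u)=0}\big([\veps^n]p_u^\veps\big)R_u .
\]
Only words with at most $n$ letters $b$ occur in $g_n$. For them, $P_{u,s}$ has nonnegative coefficients and degree at most $n$, so it has no zero in the open sector $|\arg y|<\pi/n$. With \eqref{summable}, this gives, for $n\ge2$,
\begin{equation}\label{cauchy}
g_n(y)=\sum_\zeta\frac{\mu_n(\zeta)}{y-\zeta},\qquad\sum_\zeta|\mu_n(\zeta)|<\infty,
\end{equation}
where $\zeta$ runs over a countable set outside that sector. For the same reason, $g_0$ and $g_1$ are holomorphic near $1$.

Suppose that $W_m[\gamma_1]$ vanishes identically. Each of its Taylor coefficients involves finitely many Taylor coefficients of $\partial_y\gamma_1$, so the identity passes to the limit. By Lemma~\ref{hurwitz}(iii), all the $g_n$ extend holomorphically to one disc about $y=1$.

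\emph{Step 3: a singularity of $g_n$.} Consider a word
\begin{equation}\label{special}
u=u'\,\hat z\,\alpha\beta^n\omega\,\hat z\,u'',
\end{equation}
where $u'$ and $u''$ do not contain $b$, and let $s=\tau_{u'}^{-1}(1)$. A path counted in $T_s(u)$ enters each of the two displayed copies of $\hat z$ in $I_1$ and leaves it in $J_1$. If its order in $\delta$ is minimal, it passes through $c_1$ in the middle of each copy, since otherwise rerouting would lower the order. Between these two visits the minimal order is zero. It is attained exactly by the paths that follow one of the two closed paths throughout $\beta^n$. Hence $P_{u,s}$ is a positive multiple of $K_0+y^n$, where $K_0>0$ does not depend on $n,u',u''$. It vanishes at
\[
\zeta_n=K_0^{1/n}e^{i\pi/n}.
\]

We check that this zero is not cancelled in \eqref{cauchy}. The identity \eqref{telescope}, applied to orders of vanishing, gives
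\[
\mu_n(\zeta_n)=\lim_{\ell\to\infty}\frac1{r\ell}\sum_{|u|=\ell}\big([\veps^n]p_u^\veps\big)\operatorname{ord}_{\zeta_n}P_u .
\]
Words with more than $n$ letters $b$ have coefficient zero. Words with fewer have $P_u(\zeta_n)\ne0$, by the degree bound. Words with exactly $n$ have the nonnegative coefficient $\prod_{u_i\ne b}p^0_{u_i}$. Summing over the position of the middle part, the words \eqref{special} contribute at least a constant times $\ell$. Thus $\mu_n(\zeta_n)>0$.

Let $y$ approach $\zeta_n$ from inside the sector, perpendicularly to its boundary. Then $|y-\zeta_n|\le|y-\zeta|$ for all $\zeta$ in \eqref{cauchy}. By dominated convergence, $(y-\zeta_n)g_n(y)\to\mu_n(\zeta_n)$, so $g_n$ is unbounded. But $\zeta_n\to1$, and the extension found in Step 2 agrees with \eqref{cauchy} on the convex intersection of the disc and the sector. This is a contradiction for large $n$.
\end{proof}

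\section{Application to one-parameter families}\label{sec:families}

In the classical models there are few matrices, and their entries are tied to a single parameter. In dimension two, Lemma~\ref{hurwitz} gives a dichotomy in this setting as well. We write $\rho$ for the spectral radius.

\begin{theorem}\label{two}
Let $M_1(y),\dots,M_N(y)$ be $2\times2$ matrices of real rational functions. Assume that they have positive entries and nonzero determinants on an open interval $\mathcal I$. Let $\gamma_1(y,p)$ be their exponent for the probability vector $p$.
\begin{itemize}
\item[(a)] Suppose that the matrices have a common eigenvector for every $y\in\mathcal I$, or that for every $y\in\mathcal I$ they are simultaneously conjugate to scalar multiples of matrices independent of $y$. Then $\gamma_1(y,p)-\sum_ap_a\log\rho(M_a(y))$ does not depend on $y$.
\item[(b)] In all other cases, $y\mapsto\gamma_1(y,p)$ is differentially transcendental on $\mathcal I$ for almost every $p$. If $N=2$, this holds for all but countably many $p$.
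\end{itemize}
\end{theorem}

\begin{corollary}
In each of the following models, for all but countably many values of the probability of the first matrix, $\gamma_1$ is a differentially transcendental function of $y$.
\begin{itemize}
\item[(i)] The Anderson--Bernoulli model $\left[\begin{smallmatrix}y-v_a&-1\\1&0\end{smallmatrix}\right]$, for fixed real $v_1\ne v_2$ and large energy $y$.
\item[(ii)] The random field Ising chain $\left[\begin{smallmatrix}yh_a&\delta\\ \delta yh_a&1\end{smallmatrix}\right]$, for fixed $0<\delta<1$, fixed positive $h_1\ne h_2$, and $y>0$.
\item[(iii)] The random Fibonacci recurrence $\left[\begin{smallmatrix}1&\pm y\\1&0\end{smallmatrix}\right]$ of \cite{et}, for small $y>0$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), after division by $y$, and in (iii), the matrices tend to a common rank-one projection. So a constant conjugation makes them positive in the stated range. In each model the two matrices have no common eigenvector, and $\operatorname{tr}^2/\det$ is not constant in $y$.
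\end{proof}

The proof of Theorem~\ref{two} uses one more source of transcendence.

\begin{lemma}\label{boundary}
Let $V$ be a small disc centred on the unit circle. Let $s$ be holomorphic on $V$, with $0<|s|\le\theta<1$. Then
\[
H(q)=\sum_{\ell\ge0}\log\big(1+q^\ell s(q)\big)=-\sum_{j\ge1}\frac{(-s(q))^j}{j(1-q^j)}
\]
satisfies no algebraic differential equation on $V\cap\{|q|<1\}$.
\end{lemma}

\begin{proof}
Let $\zeta\in V$ be a primitive $n$th root of unity. As $q\to\zeta$ radially, $(1-|q|)H(q)$ tends to $-\sum_{n\mid j}(-s(\zeta))^j/j^2$. For large $n$ this is nonzero, because the first term dominates. So $H$ extends across no point of the circle in $V$.

Almost every $\zeta$ on the circle satisfies $|1-\zeta^j|\ge cj^{-2}$ for some $c>0$ and all $j$. In a nontangential approach region at such a point, $|1-q^j|\ge c'j^{-3}$. To see this, compare $q^j$ with $\zeta^j$ when $|q-\zeta|\le cj^{-3}/2$, and use $|1-q^j|\ge1-|q|$ otherwise. Hence $H$ and all its derivatives have finite nontangential limits at almost every point of the arc.

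Suppose that $Q(q,H,\dots,H^{(m)})=0$, with $m$ minimal and then the degree in $H^{(m)}$ minimal. Then $\partial Q/\partial H^{(m)}$, evaluated along $H$, is a nonzero holomorphic function. By the Luzin--Privalov theorem \cite{koosis}, such a function cannot have nontangential limit zero on a set of positive measure. Choose $\zeta$ as above at which its limit is nonzero. By the implicit function theorem, near the end of the radius to $\zeta$ the equation reads $H^{(m)}=R(q,H,\dots,H^{(m-1)})$, with $R$ holomorphic at the limiting values. Existence and uniqueness for this equation extend $H$ across $\zeta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Conjugate to an eigenbasis of $M_1$, with the Perron vector first. The $(1,1)$ entry of every product is then its pairing with the left and right Perron vectors, so it is positive and comparable to the norm. Divide each matrix by its $(1,1)$ entry $\lambda_a$. We now have
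\[
M_1=\operatorname{diag}(1,q),\qquad 0<|q|<1\text{ on }\mathcal I,\qquad M_a(1,1)=1.
\]
All entries are meromorphic on the compact Riemann surface $\mathcal S$ of the algebraic function $\lambda_1$. With $f_w=M_w(1,1)$, the original exponent is
\begin{equation}\label{normalized}
\gamma_1=\sum_ap_a\log\lambda_a+\lim_{\ell\to\infty}\frac1\ell\sum_{|w|=\ell}p_w\log f_w .
\end{equation}
If there is a common eigenvector, the matrices are all upper or all lower triangular. Then $f_w=1$, and $\lambda_a$ is the spectral radius of the original matrix. This proves the first case of (a), and the second is immediate.

For (b), Lemma~\ref{series} with the single all-ones shape gives analyticity in $p$ on the closed simplex. Given $m$ and a subinterval with rational endpoints, consider the set of $p$ for which $W_m[\gamma_1]$ vanishes on that subinterval. It is either the whole simplex or a null set, and in the latter case it is finite if $N=2$. We may therefore suppose that one of these sets is the whole simplex, and must derive one of the cases in (a).

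Outside the triangular case, there are letters $a,b$ with $M_a(2,1)\not\equiv0$ and $M_b(1,2)\not\equiv0$. Take $a=b$ if possible. By a diagonal conjugation, assume that $M_b(1,2)=1$. Remove from $\mathcal S$ the poles and critical points of $y$, and the zeros and poles of the $\lambda_c$, the determinants and the nonzero entries. This is a finite set. Let $\Omega$ be the component of $\{|q|<1\}$ in the remaining surface that contains the remaining points of $\mathcal I$.

\emph{Step 1: the low-density expansion.} Call the letters other than $1$ \emph{impurities}. Take $p=(1-\veps)\mathbf e_1+\veps\eta$, where $\eta$ is a law on the impurities, and write $\partial_y\gamma_1=\sum g_n\veps^n$. The proof of Lemma~\ref{series} applies with $\log f_w$ in place of $\Psi$. So the limit in \eqref{normalized} is uniform for small complex $\veps$. Expand the product measure $(\mathbf e_1+\veps(\eta-\mathbf e_1))^{\otimes\ell}$. We find that $g_0,g_1$ are holomorphic on $\Omega$, and that for $n\ge2$,
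\begin{equation}\label{cluster}
g_n=\sum_{w=a_11^{\ell_1}a_2\cdots1^{\ell_{n-1}}a_n}\eta_{a_1}\cdots\eta_{a_n}\sum_{S\subset[n]}(-1)^{n-|S|}\frac{f_{w_S}'}{f_{w_S}},
\end{equation}
subject to the convergence checked below. Here the $a_i$ are impurities, $\ell_i\ge0$, and $w_S$ is obtained by replacing $a_i$ with $1$ for $i\notin S$.

Let $\mathcal N_n$ be the countable set of zeros in $\Omega$ of the $f_w$ with at most $n$ impurities. For such words, locally uniformly on $\Omega$,
\begin{equation}\label{split}
f_{w'1^\ell w''}=f_{w'}f_{w''}+O(|q|^\ell).
\end{equation}
Every sequence of these functions therefore has a subsequence converging to a finite product of them. Hence $\mathcal N_n$ is closed in $\Omega$, and off $\mathcal N_n$ the functions are locally uniformly bounded away from zero. Apply \eqref{split} at the longest gap. The main terms cancel in the alternating sum, which is thus exponentially small in $\max\ell_i$. So \eqref{cluster} converges to a holomorphic function on the connected set $\Omega\setminus\mathcal N_n$. The undifferentiated series converges on $\mathcal I$ for the same reason.

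\emph{Step 2: no $f_w$ vanishes on $\Omega$.} Let $\eta$ have full support, and take $\nu\ge1$ and $\mathcal D$ from Lemma~\ref{hurwitz}(ii). Its identities continue analytically. Let $\mathcal N^*$ be the union of $\mathcal N_\nu$ and the zeros of the leading coefficient of $\mathcal D$. This set is countable and closed in $\Omega$.

We claim that $\mathcal N_n\subset\mathcal N^*$ for all $n$. Otherwise take the least $n>\nu$ for which there is a point $y_0\in\mathcal N_n\setminus\mathcal N^*$. Since $y_0\notin\mathcal N_{n-1}$, the estimate above still holds near $y_0$ for all but finitely many terms of \eqref{cluster}. Only the summands with $S=[n]$ can have a pole at $y_0$, and their residues are positive. So $g_n$ has a pole there. But it solves a linear equation that is regular at $y_0$. This proves the claim.

Thus $\mathcal N=\bigcup\mathcal N_n$ has countable closure in $\Omega$. On the other hand, it has no isolated point. Indeed, suppose that $f_w(y_0)=0$. Then $M_w(1,2)\ne0$ at $y_0$, by invertibility. The functions
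\[
f_{w1^\ell a}=f_w+q^\ell M_w(1,2)M_a(2,1)
\]
do not vanish at $y_0$, and by Rouch\'e's theorem they have zeros tending to $y_0$. A nonempty perfect subset of $\Omega$ is uncountable. Hence $\mathcal N$ is empty.

Put $s_w=M_w(2,1)/f_w$. The matrix $M_c$ acts as a M\"obius map that takes $s_w$ to $s_{cw}$. Since $f_{b1^\ell w}=f_w\cdot(1+q^\ell s_w)$, we have
\begin{equation}\label{omit}
1+q^\ell s_w\ne0\quad\text{on }\Omega,\qquad\text{for all }w\text{ and }\ell\ge0.
\end{equation}

\emph{Step 3: constant $q$.} In this case $\mathcal S\setminus\Omega$ is finite. By \eqref{omit}, each $s_w$ omits infinitely many values on $\Omega$, so it is constant. The values $s_{1^\ell a}=q^\ell s_a$ are distinct, and a M\"obius map is determined by three points. Hence all the normalized matrices are constant. The product $M_b(1,2)M_a(2,1)$ is a nonzero constant, so the diagonal conjugation above is defined on all of $\mathcal I$. This is the second case of (a).

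\emph{Step 4: nonconstant $q$.} Choose a boundary point of $\Omega$ at which $|q|=1$ and $q$ is a local coordinate. We may take it, and a small coordinate disc $V$ around it, to avoid the removed points. Then $V\cap\{|q|<1\}\subset\Omega$.

We have $|s_w|\le1$ on the arc $V\cap\{|q|=1\}$. Otherwise $1<|s_w(q_0)|<\infty$ at some point $q_0$ of the arc. Put $q=q_0e^{-\xi/\ell}$, and pass to a subsequence along which $q_0^\ell\to\zeta$. Then $1+q^\ell s_w\to1+\zeta s_w(q_0)e^{-\xi}$. The limit has a zero with $\operatorname{Re}\xi>0$, which contradicts \eqref{omit} by Rouch\'e's theorem.

Now take a point of the arc at which $q$ is not a root of unity. If $|s_a|=1$ there, then $q^\ell s_a$ comes arbitrarily close to $-1$. This is the pole of the M\"obius map of $M_b$, so $|s_{b1^\ell a}|>1$ for some $\ell$, which is impossible. After shrinking and recentring $V$, we therefore have $0<|s_a|\le\theta<1$ on $V$.

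Finally, let $\eta$ be uniform on $\{a,b\}$. If $a\ne b$, our choice ensures that $M_a(1,2)=M_b(2,1)=0$. In either case, only the words $b1^\ell a$ contribute to \eqref{cluster} for $n=2$, and
\[
g_2=\eta_a\eta_b\,\partial_y\sum_{\ell\ge0}\log(1+q^\ell s_a).
\]
By Lemma~\ref{hurwitz}(i), $g_2$ is differentially algebraic. This property survives analytic continuation, integration, and the algebraic change of variable from $y$ to $q$. That contradicts Lemma~\ref{boundary}.
\end{proof}

\section{Discussion and outlook}

\paragraph{The number of atoms.} Some repetition of shapes is needed in Theorem~\ref{main}(b). A single positive matrix of size $d\ge2$ has infinitely many diamonds, and its exponent is the logarithm of an algebraic function. We do not know whether two matrices of each shape always suffice.

\paragraph{Exceptional probabilities.} Both transcendence theorems vary $p$, so they exclude any formula that is valid on a set of probability vectors of positive measure. They do not settle a prescribed value, such as $p=1/2$ in the Anderson--Bernoulli model. Nor do they concern the arithmetic nature of a single exponent.

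\paragraph{Wider classes of formulas.} The Gamma function and the product in Lemma~\ref{boundary} are themselves differentially transcendental. Our results do not exclude expressions that use such functions, or infinite series like the one in Lemma~\ref{series}.

\paragraph{Families in higher dimension.} It is natural to expect that, for positive invertible rational families of any size, $\gamma_1-\sum p_a\log\rho(M_a)$ is either constant in the parameter or differentially transcendental for almost every $p$. We have not proved this. The main difficulty is in Step 4, where several eigenvalues of $M_1$ may reach the leading modulus together.

\end{document}
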